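# Finite-Sample Limits of Image Registration under Rounded Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic analyses of image registration replace the rounded rotations and translations of the pixel grid by a group of permutations. We ask how well the rounded motions themselves can be registered. Consider a uniformly random motion of an i.i.d. image of side $2N+1$, seen through any informative discrete memoryless channel. We show that the least probability of erring by more than $\delta$ pixels has order

$$\min\left\{1,\ \frac1{N^2\delta}+\frac{\log(1/\delta)}{N^{3/2}\delta^{1/2}}+\frac{\log(1/\delta)}N\right\},$$

uniformly in $N$ and $\delta\le1/12$, and that the max mutual information (MMI) decoder attains this order. The typical error is thus $N^{-2}$, whereas the root mean square error is $N^{-1/2}$, owing to rotations near rational points of the circle. MMI misplaces a bounded number of pixels on average, but no decoder recovers the rounded motion with probability tending to one. We express the limiting error probability through a random lattice in $\mathbb R^3$ and give a universal decoder that attains it.

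## I. Introduction

Two images of one scene, such as an MRI and a CT scan of a patient, must be brought to a common frame before they can be compared. In the simplest version of this registration problem, the images differ by a rotation and a translation, and their pixel values are related by an unknown channel. A standard solution chooses the alignment with the largest empirical mutual information [1], [2].

The information-theoretic study of this MMI method grew out of universal delay estimation [3]. Raman and Varshney compared its error exponent with that of maximum likelihood (ML) [4], and later derived finite-sample bounds [5]. In [5] they first define a transformation as a rigid motion followed by rounding to the grid. They then replace these maps by a commutative group of permutations. Their sufficient condition for reliable registration requires any two permutations to differ in a growing number of pixels. Every rounded motion, however, differs from another in a single pixel. This leaves a natural question: *how well can the rounded motions themselves be registered?*

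Cramér–Rao and Ziv–Zakai bounds quantify sub-pixel accuracy for smooth images in additive noise [6], [7]. Under rounding, the likelihood is instead piecewise constant. Digital geometry describes the pieces combinatorially [8], recognizes the special role of Pythagorean angles [9], and recovers intervals of angles from noiseless correspondences [10]. It also gives accuracy bounds for noiseless edges and designed marks [11], [12]. Artefacts of mutual information at aligned grids are known empirically [13]. To our knowledge, the statistical limits of registering rounded motions have not been determined.

Our analysis draws on three other subjects.

- The first is the distribution of rational points near curves [14]–[17]. We need a two-sided measure estimate for the circle that holds in all ranges, and we prove it directly.
- The second is the description of linear forms modulo one by random lattices, due to Marklof [18], together with an equidistribution theorem of Shah [19].
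- The third is nonregular estimation. We follow the likelihood-ratio scheme of Ibragimov and Has'minskii [20], with lattices in place of the usual Poisson process.

In this paper we determine the optimal tradeoff between resolution, accuracy and error probability up to constant factors, and show that MMI attains it (Theorem 3). For the zero-one loss of [5], we determine the exact limit of the optimal error probability and show that it is positive (Theorem 5). Ignorance of the channel does not change this limit (Corollary 3).

Sec. II gives the model. Sec. III treats sub-pixel accuracy, Sec. IV treats exact registration, and Sec. V concludes.

## II. System Model

We identify $\mathbb R^2$ with $\mathbb C$ and write $[z]_1,[z]_2$ for the real and imaginary parts of $z$. The pixel set is $\mathcal V=\{-N,\dots,N\}^2$, of size $n=(2N+1)^2$. A *motion* is an element $g=(\theta,t)$ of

$$G=(\mathbb R/2\pi\mathbb Z)\times[-N-\tfrac12,N+\tfrac12)^2,$$

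and it acts by $g(v)=e^{i\theta}v+t$.

**Definition 1.** The *rounded motion* $\pi_g:\mathcal V\to\mathbb Z^2$ is given by $[\pi_g(v)]_j=\lfloor[g(v)]_j+\frac12\rfloor$ for $j=1,2$. We write $\Pi=\{\pi_g:g\in G\}$.

The reference image $\mathbf X=(X_u)_{u\in\mathbb Z^2}$ has i.i.d. pixels with law $P_X$ on $[r]$. The motion $g$ is uniform on $G$ and independent of $\mathbf X$. Given both, the pixels of the second image $\mathbf Y$ are independent, with

$$Y_v\sim W(\cdot\mid X_{\pi_g(v)}),\qquad v\in\mathcal V .$$

The output alphabet is finite. Let $P(x,y)=P_X(x)W(y|x)$, and delete letters of zero marginal probability. We assume only that $I=I(X;Y)>0$. Logarithms are natural, and $\mathbb P_g$ denotes probability given $g$.

Let $d(\pi,\pi')$ be the number of pixels at which two rounded motions differ, and put

$$\rho(g,g')=|t-t'|+N|e^{i\theta}-e^{i\theta'}|.$$

This is the largest value of $|g(v)-g'(v)|$ on the disc $|v|\le N$. On $\mathcal V$ the displacement is at most $\sqrt2\rho$.

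**Definition 2.** A decoder $\Phi$ maps $(\mathbf X,\mathbf Y)$ to $\hat g\in G$. Its error probabilities are

$$P_e(\Phi,\delta)=\mathbb P[\rho(\hat g,g)>\delta],\qquad P_e(\Phi)=\mathbb P[\pi_{\hat g}\ne\pi_g].$$

Their infima over all decoders, including those that know $P$, are $P_e^*(N,\delta)$ and $P_e^*(N)$.

Write $\mathbf X_\pi=(X_{\pi(v)})_{v\in\mathcal V}$ and let $\hat I$ be the empirical mutual information. We use the two scores

$$S_{\rm MMI}(\pi)=n\hat I(\mathbf X_\pi;\mathbf Y),\qquad S_{\rm ML}(\pi)=\sum_{v\in\mathcal V}\log W(Y_v|X_{\pi(v)}).$$

The decoder $\Phi_{\rm MMI}$ outputs any motion maximizing $S_{\rm MMI}(\pi_g)$.

The positive constants $c,C$ depend at most on $P$ and may change between occurrences. We write $A\ll B$ for $A\le CB$, and $A\asymp B$ if also $B\ll A$.

## III. Sub-Pixel Registration

If $\theta=0$, rounding hides the fractional part of $t$. If $e^{i\theta}=(3+4i)/5$, it reveals $t$ only to a fifth of a pixel. We show that rational approximation of $e^{i\theta}$ is the only obstruction to accuracy on scales above $N^{-2}$.

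### A. Resonant Angles

All constants in this subsection are absolute.

**Definition 3.** For $Q\ge1$ and $\eta>0$, the *resonant set* $\mathcal R(Q,\eta)$ consists of the angles $\theta$ such that $|qe^{i\theta}-z|\le\eta$ for some integer $1\le q\le Q$ and some $z\in\mathbb Z^2$. Its normalized measure is $|\mathcal R(Q,\eta)|$.

The *height* $h(\omega)$ of a rational point $\omega$ of the unit circle is its least common denominator. By Lehmer's theorem [21], the number of such points of height at most $x$ is asymptotic to $4x/\pi$. Distinct points satisfy

$$|\omega-\omega'|^2=2-2[\omega\bar\omega']_1\ge\frac2{h(\omega)h(\omega')}.\tag{1}$$

We first count rational points near the circle. Terms of the same shape appear in Huang's theorem for general curves [17], with an additional $O(R^{1+\varepsilon})$ that is too large for our purpose.

**Lemma 1.** For $1\le H\le R$, the number of $(a,b,q)\in\mathbb Z^3$ with $R\le q\le2R$ and $|a^2+b^2-q^2|\le H$ is $\ll HR+\sqrt H\,R\log2R$.

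*Proof:* By symmetry assume $a\ge0$. Put $\Delta=a^2+b^2-q^2$, $f=q+a\in[R,5R]$ and $\xi=b/f\in[-3,3]$. The triple is determined by the binary form

$$F(x,y)=(q+a)x^2-2bxy+(q-a)y^2=f(x-\xi y)^2-\frac\Delta fy^2 .$$

Let $T=R^{1/2}H^{-1/4}\ge1$. Dirichlet's theorem gives coprime $x,y$ with $1\le y\le T$ and $|x-\xi y|\le1/T$. In particular $|x|\le4y$. For each coprime pair, fix $x',y'$ with $xy'-x'y=1$ and $0\le y'<y$. Then

$$|x'-\xi y'|=\frac{|y'(x-\xi y)-1|}y\le\frac2y .$$

In the basis $(x,y),(x',y')$, the form has coefficients $A_0,2A_1,A_2$ with integers $A_i$, and

$$|A_0|\le6\sqrt H,\qquad |A_2|\le21R/y^2,\qquad |A_1^2-A_0A_2|=|\Delta|\le H .$$

Here we used $R/y^2\ge\sqrt H$. Since $(x,y,A_0,A_1,A_2)$ determines $F$, it suffices to count these tuples. For each $y$ there are at most $9y$ values of $x$.

If $A_0=0$, there are $\ll\sqrt H\,R/y^2$ pairs $(A_1,A_2)$. Summing over $x$ and $y$ gives $\ll\sqrt H\,R\log2R$.

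If $A=|A_0|\ge1$, there are $\ll\sqrt H+\sqrt{AR}/y$ values of $A_1$. Each allows $\ll\min\{H/A,R/y^2\}$ values of $A_2$. The number of pairs is therefore

$$\ll\sqrt H\cdot\sqrt{\frac HA\cdot\frac R{y^2}}+\frac{\sqrt{AR}}y\cdot\frac HA=\frac{2H\sqrt R}{y\sqrt A}.$$

Summing over $A_0$, $x$ and $y$ gives $\ll H^{5/4}R^{1/2}T=HR$. ∎

**Theorem 1.** For all $Q\ge1$ and $\eta>0$,

$$|\mathcal R(Q,\eta)|\asymp\min\left\{1,\ Q\eta^2+\eta\sqrt{Q\eta}\,\log2Q+\eta\log2Q\right\}.\tag{2}$$

*Proof:* By monotonicity we may assume that $\eta$ is below a small absolute constant and that $Q\le\eta^{-2}$. Write $\mathcal R=\mathcal R(Q,\eta)$.

*Upper bound.* A pair $(z,q)$ contributes an arc of length $\ll\eta/q$, which is empty unless $\big||z|-q\big|\le\eta$. The pairs with $|z|=q$ together cover a set of measure

$$\ll\sum_{h(\omega)\le Q}\frac\eta{h(\omega)}\ll\eta\log2Q .$$

The other pairs satisfy $1\le\big||z|^2-q^2\big|\le3q\eta$. Split them into ranges $R\le q\le2R$, where $R=2^k/(3\eta)\le Q$ and $k\ge0$. By Lemma 1 with $H=6R\eta$, each range contributes $\ll R\eta^2+\eta\sqrt{R\eta}\log2R$. Summing over $k$ proves the upper bound.

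*Lower bound, third term.* For $h(\omega)\le Q$, the arc $|e^{i\theta}-\omega|\le\eta/(2h(\omega))$ lies in $\mathcal R$. For heights $h\le h'\le\eta^{-2}$, the two radii sum to at most $\eta/h\le(hh')^{-1/2}$. The arcs are thus disjoint by (1), and $|\mathcal R|\gg\eta\log2Q$.

Now put $H=Q\eta$. The third term dominates when $H$ is bounded, so we may assume that $H$ exceeds a large constant. We shall use the following consequence of the triangle inequality, valid for $1\le q\le Q$:

$$\big||z|-q\big|\le\frac\eta2\ \text{ and }\ |\theta-\arg z|\le\frac\eta{2q}\quad\Longrightarrow\quad\theta\in\mathcal R.\tag{3}$$

*Lower bound, first term.* We use a covering argument in the manner of [15]. Fix $\theta$ and write $e^{-i\theta}z=q+\alpha+i\beta$. Minkowski's linear forms theorem gives a nonzero integer point $(z,q)$ with

$$|q|\le Q,\qquad|\alpha|\le\eta/4,\qquad|\beta|\le4/H .$$

If $q=0$, then $|z|<1$, which is impossible. So we may take $q\ge1$, and then $\big||z|-q\big|\le\eta/4+\beta^2/q$.

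Call $\theta$ exceptional if some such point has $\beta^2/q>\eta/4$. In that case $q<64/(\eta H^2)$ and $\big||z|^2-q^2\big|\le6\beta^2<1$. Hence $\omega=z/q$ lies on the circle, and

$$|\omega-e^{i\theta}|^2=-2\alpha/q\le\eta/h(\omega).$$

The exceptional angles therefore have measure

$$\ll\sum_{h(\omega)\le64/(\eta H^2)}\sqrt{\eta/h(\omega)}\ll1/H,$$

which is below $1/2$ for large $H$.

Every other angle has $\big||z|-q\big|\le\eta/2$ and $|\theta-\arg z|\le8/(Hq)$. It lies in an arc of (3) dilated about its centre by the factor $16/(\eta H)\ge1$. Dilating finitely many arcs by a common factor multiplies the measure of their union by at most that factor, because each dilated arc lies in the dilate of its connected component. Thus $|\mathcal R|\ge\eta H/32=Q\eta^2/32$.

*Lower bound, second term.* We may assume $H\le\log^22Q$, since otherwise the first term dominates. We use rational points on tangents to the circle.

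Let $\omega=(a+ib)/h$ have height $h\in[\eta^{-1/4},\eta^{-1/2}]$. Then $a$ is invertible modulo $h$, so we can choose $\nu$ with $a\nu\equiv b\pmod h$. Consider all coprime pairs $(k,m)$ with

$$1\le k\le\sqrt H/2,\qquad q:=\nu k+mh\in[Q/2,Q].$$

For each $k$, the integer $m$ ranges over an interval of length $Q/(2h)\ge2k$. With $\varphi$ denoting Euler's function, the number of pairs is $\gg(Q/h)\sum_k\varphi(k)/k\gg\sqrt H\,Q/h$.

The point $z=\omega(q+ik)$ lies in $\mathbb Z^2$, because modulo $h$ we have

$$aq-bk\equiv0,\qquad a(bq+ak)\equiv(a^2+b^2)k\equiv0 .$$

Also $0\le|z|-q\le k^2/(2q)\le\eta/4$. By (3), $\mathcal R$ contains the arc of radius $\eta/(2Q)$ about $\arg\omega+\arctan(k/q)$.

These arcs are disjoint. For a fixed $\omega$,

$$\left|\frac kq-\frac{k'}{q'}\right|=\frac{h|km'-k'm|}{qq'}\ge\frac hH\cdot\frac\eta Q,$$

and $h/H>2$ for small $\eta$. Each arc also lies within $2\eta$ of $\arg\omega$, while different points $\omega$ are at least $\sqrt{2\eta}$ apart by (1). Hence

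$$|\mathcal R|\gg\eta\sqrt H\sum_\omega\frac1{h(\omega)}\gg\eta\sqrt H\log\frac1\eta\gg\eta\sqrt H\log2Q .\qquad∎$$

### B. The MMI Decoder

Two rounded motions may differ in far fewer than $\sqrt n$ pixels, so concentration of each score separately is not enough. The next lemma compares the scores directly. Its colouring step follows [5] and [22].

**Lemma 2.** Let $\pi=\pi_g$ and $\pi'\in\Pi$ satisfy $d(\pi,\pi')=d\ge1$. For either score $S$,

$$\mathbb P_g\left[S(\pi')-S(\pi)>-cd\right]\le Ce^{-cd}.$$

*Proof:* Two pixels with the same image under a rounded motion are less than $\sqrt2$ apart, so they are adjacent. No three pixels are mutually adjacent. Thus a rounded motion is at most two-to-one.

Join $v$ and $v'$ when $\{\pi(v),\pi'(v)\}$ meets $\{\pi(v'),\pi'(v')\}$. This graph has degree at most six, so it has a proper seven-colouring. The triples $(X_{\pi(v)},X_{\pi'(v)},Y_v)$ of any one colour are independent.

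Consider a sum of $k$ centred indicators, each a function of a different pixel's triple. By Hölder's inequality and Hoeffding's lemma, its moment generating function at $s$ is at most $e^{7ks^2/8}$. It therefore exceeds $\gamma k$ in absolute value with probability at most $2e^{-2\gamma^2k/7}$.

Let $\hat P,\hat P'$ be the joint types of $(\mathbf X_\pi,\mathbf Y)$ and $(\mathbf X_{\pi'},\mathbf Y)$. Let $A,B$ be the corresponding types on the $d$ pixels where $\pi\ne\pi'$. Fix a small $\gamma>0$. Except with probability $Ce^{-cd}$, the types $\hat P$ and $A$ are entrywise within $\gamma$ of $P$, and $B$ is within $\gamma$ of $P_X\otimes P_Y$. Write

$$\hat P'=\Big(1-\frac dn\Big)\hat P+\frac dn\,U,\qquad U=B+\hat P-A .$$

The matrix $U$ is within $3\gamma$ of the positive matrix $P_X\otimes P_Y$. For small $\gamma$ it is therefore a probability distribution, with $I(U)\le I/4$, while $I(\hat P)\ge3I/4$. Moreover, $U$ and $\hat P$ have the same $Y$-marginal. Mutual information is convex when one marginal is fixed, so

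$$nI(\hat P')-nI(\hat P)\le d\,\big(I(U)-I(\hat P)\big)\le-dI/2 .$$

For the ML score, let $\beta(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}\le1$. Its mean $\bar\beta$ under $P_X\otimes P_X$ is less than one because $I>0$. Keeping only the most frequent colour among the $d$ pixels gives

$$\mathbb E_g\,e^{(S(\pi')-S(\pi))/2}=\mathbb E\prod_v\beta(X_{\pi(v)},X_{\pi'(v)})\le\bar\beta^{\,d/7}.$$

Markov's inequality completes the proof. ∎

### C. Achievability Arguments

The map $\pi_g$ is determined by which of the numbers

$$f_{j,v,m}(g)=[g(v)]_j-m-\tfrac12,\qquad j\in\{1,2\},\ v\in\mathcal V,\ m\in\mathbb Z,$$

are nonnegative. To examine these numbers at scale $\lambda$, we form the affine lattices

$$\mathcal L_j(\lambda)=\left\{\big(v/N,\ f_{j,v,m}(g)/\lambda\big):v\in\mathbb Z^2,\ m\in\mathbb Z\right\}\subset\mathbb R^3 .$$

Let $e_1=(\cos\theta,-\sin\theta)$ and $e_2=(\sin\theta,\cos\theta)$. Then $\mathcal L_j(\lambda)$ is a translate of the lattice

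$$\Lambda_j(\lambda)=\left\{\big(v/N,(\langle e_j,v\rangle-m)/\lambda\big):v\in\mathbb Z^2,\ m\in\mathbb Z\right\}.$$

This lattice has covolume $1/(N^2\lambda)$, and its dual is

$$\Lambda_j(\lambda)^*=\left\{\big(N(z-qe_j),\ \lambda q\big):z\in\mathbb Z^2,\ q\in\mathbb Z\right\}.\tag{4}$$

We use Banaszczyk's transference theorem [23]: for a lattice in $\mathbb R^3$, the covering radius times the length of a shortest nonzero dual vector is at most $3/2$.

**Lemma 3.** Let $g=(\theta,t)$, $0<\lambda\le1$ and $\theta\notin\mathcal R(30/\lambda,30/N)$.

(a) If $\rho(g,g')\ge\lambda$, then $d(\pi_g,\pi_{g'})\ge cN^2\lambda$.

(b) The motions with $\rho(g,g')\le2\lambda$ give at most $C(1+N^2\lambda)^4$ rounded motions.

Without any condition on $\theta$:

(c) We have $|\Pi|\le CN^{12}$. If $N\ge10$ and $\rho(g,g')\ge4$, then $d(\pi_g,\pi_{g'})\ge cN^2$.

*Proof:* The condition on $\theta$ forces $N>30$. Each $e_j$ is the image of $e^{i\theta}$ under a symmetry of $\mathbb Z^2$, so every nonzero vector in (4) has length greater than $30$. Thus each Voronoi cell of $\mathcal L_j(\lambda)$ lies within $1/20$ of its centre. Comparing volumes, every ball of radius $1/10$ contains at least $cN^2\lambda$ points of $\mathcal L_j(\lambda)$, and every ball of radius $4$ contains at most $CN^2\lambda$.

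(a) Let $\rho=\rho(g,g')$. The affine map $\Delta(u)=g'(Nu)-g(Nu)$ is $\rho$-Lipschitz, and $|\Delta(u_0)|\ge\rho/2$ for some $u_0$ with $|u_0|=1/2$. Since $\frac1{2\sqrt2}-\frac1{10}>\frac14$, one coordinate $[\Delta]_j$ has constant sign and satisfies

$$|[\Delta(u)]_j|\ge\rho/4\qquad\text{for }|u-u_0|\le1/10.\tag{5}$$

Suppose the sign is positive; the other case is symmetric. Each point of $\mathcal L_j(\lambda)$ within $1/10$ of $(u_0,-1/8)$ has $v\in\mathcal V$ and $-\lambda/4<f_{j,v,m}(g)<0$. By (5), $f_{j,v,m}(g')>0$, so $\pi_g(v)\ne\pi_{g'}(v)$. These points have distinct $v$, because changing $m$ moves a point by at least $1/\lambda\ge1$.

(b) Only the numbers with $|f_{j,v,m}(g)|\le3\lambda$ can change sign. They correspond to lattice points in the ball of radius $4$ about the origin, so there are $k\le CN^2\lambda$ of them. Each is an affine function of $(\cos\theta',\sin\theta',t')\in\mathbb R^4$, and $k$ half-spaces in $\mathbb R^4$ produce at most $(k+1)^4$ membership patterns.

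(c) Over all of $G$, only $O(N^3)$ of the numbers can change sign, so the same count gives $|\Pi|\le CN^{12}$. (A sharper count is given in [8].) If $\rho\ge4$, then (5), which does not use the condition on $\theta$, shows that the roundings differ at every pixel of a disc of radius $N/10$. ∎

**Theorem 2.** Let $g=(\theta,t)$, $0<\delta\le1$ and $\theta\notin\mathcal R(30/\delta,30/N)$. For either score $S$, with $\mathbb P_g$-probability at least $1-Ce^{-cN^2\delta}$,

$$S(\pi_{g'})-S(\pi_g)\le-cN^2\min\{\rho(g,g'),1\}\quad\text{for all }g'\text{ with }\rho(g,g')\ge\delta .$$

*Proof:* We may assume $N^2\delta\ge1$. Lemma 3 applies at every scale $\lambda=2^k\delta\le1$ with $k\ge0$. By Lemma 2 and the union bound, the claim fails somewhere in the shell $\lambda\le\rho\le2\lambda$ with probability at most $C(1+N^2\lambda)^4e^{-cN^2\lambda}$.

By Lemma 3(a) with $\lambda=1$ and Lemma 3(c), it fails somewhere in $\rho\ge1$ with probability at most $CN^{12}e^{-cN^2}$. Summing these bounds proves the theorem. ∎

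### D. Converse and Sample Complexity

At resonant angles, even knowledge of $\theta$ and $\pi_g$ does not locate the translation.

**Lemma 4.** For $0<\delta\le1/12$,

$$P_e^*(N,\delta)\ge\frac7{12}\left|\mathcal R\Big(\frac1{12\delta},\frac1{12N}\Big)\right|.$$

*Proof:* Condition on $[t]_2$ and on a resonant $\theta$ with witness $(z,q)$. For $v\in\mathcal V$,

$$\left|e^{i\theta}v-\frac{zv}q\right|\le\frac{\sqrt2}{12q}<\frac1{8q},\qquad zv\in\mathbb Z^2 .$$

Hence, as $[t]_1$ varies, $\pi_g$ changes only within $1/(8q)$ of the set $\frac12+\frac1q\mathbb Z$. Three quarters of the range of $[t]_1$ thus consists of intervals of length $3/(4q)$ on which $\pi_g$ is constant.

Given such an interval, $[t]_1$ is uniform on it and independent of the images. Any estimate is then within $\delta$ of $[t]_1$ with probability at most $8q\delta/3\le2/9$. Finally, $\frac34\cdot\frac79=\frac7{12}$. ∎

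We can now state the main result of this section.

**Theorem 3.** For $N\ge1$ and $0<\delta\le1/12$, let

$$\Psi(N,\delta)=\min\left\{1,\ \frac1{N^2\delta}+\frac{\log(1/\delta)}{N^{3/2}\delta^{1/2}}+\frac{\log(1/\delta)}N\right\}.$$

Then

$$c\,\Psi(N,\delta)\le P_e^*(N,\delta)\le P_e(\Phi_{\rm MMI},\delta)\le C\,\Psi(N,\delta),$$

where $c$ is absolute and $C$ depends only on $P$.

*Proof:* Theorem 2 gives

$$P_e(\Phi_{\rm MMI},\delta)\le|\mathcal R(30/\delta,30/N)|+Ce^{-cN^2\delta}.\tag{6}$$

The last term is $\ll\min\{1,1/(N^2\delta)\}$. Now apply Theorem 1 to (6) and to Lemma 4. ∎

All three terms are needed. Up to constants, the third dominates for $\delta\ge1/N$, the second for $1/(N\log^2N)\le\delta\le1/N$, and the first for smaller $\delta$. The channel enters (6) only through the exponential term. So once $N^2\delta$ exceeds a threshold depending on $P$, both constants in Theorem 3 can be taken to be absolute.

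**Corollary 1.** Let $\delta\le1/12$, let $L=\log(1/\delta)$, and let $\epsilon$ be below a small absolute constant. The least number of pixels that gives accuracy $\delta$ with error probability at most $\epsilon$ is

$$n\asymp\frac1{\epsilon\delta}+\frac{L^{4/3}}{\epsilon^{4/3}\delta^{2/3}}+\frac{L^2}{\epsilon^2},$$

both for the optimal decoder and for MMI.

*Proof:* Require each term of $\Psi$ to be at most a constant multiple of $\epsilon$, and use $n\asymp N^2$. ∎

**Corollary 2.** For each fixed $s>0$,

$$\inf_\Phi\mathbb E\,\rho(\hat g,g)^s\asymp N^{-\min\{2s,1\}},$$

and MMI attains this order. The constants may depend on $s$.

*Proof:* For the lower bound, evaluate $\delta^sP_e^*(N,\delta)$ at $\delta=1/(12N^2)$ and at $\delta=1/12$.

For the upper bound, let $N\ge10$. We always have $\rho\le7N$. By Lemmas 2 and 3(c), MMI has $\rho\ge4$ with probability at most $CN^{12}e^{-cN^2}$. Therefore

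$$\mathbb E\rho^s\ll N^{-2s}+\int_{N^{-2}}^{1/12}\delta^{s-1}\Psi(N,\delta)\,d\delta+\Psi(N,\tfrac1{12})+N^{s+12}e^{-cN^2}.$$

For $s\le1/2$, the three terms of $\Psi$ contribute $O(N^{-2s})$, $O(N^{-2s-1/2}\log^2N)$ and $O(N^{-1})$ to the integral. For $s>1/2$, the integral is at most its value at $s=1/2$. ∎

The median squared error of MMI is thus $O(n^{-2})$, far below the rate $n^{-1}$ of regular estimation problems. The least mean squared error has order $n^{-1/2}$, far above that rate.

**Remark 1.** Noise could instead be applied before resampling, so that two pixels reading the same site are equal. Lemma 4 and the MMI part of Lemma 2 hold in that model with the same proofs. Hence so do Theorem 3 and its corollaries.

## IV. Exact Registration: Relationship to Random Lattices

We now turn to recovering $\pi_g$ itself, which is the criterion used in [5].

### A. Misregistered Pixels

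**Theorem 4.** For all $N,k\ge1$, the MMI decoder satisfies $\mathbb P[d(\pi_{\hat g},\pi_g)\ge k]\le Ce^{-ck}$.

*Proof:* Let $c_1$ be the exponent in Lemma 2, and put $x=e^{c_1k/26}$. If $x\ge\sqrt N$, the union bound over $\Pi$ gives $CN^{12}x^{-26}\le C/x$.

Otherwise let $\delta=x/N^2$. Theorem 1 gives

$$|\mathcal R(30/\delta,30/N)|\ll\frac1x+\frac{\log2N}{\sqrt{Nx}}+\frac{\log2N}N\ll\frac1x .$$

Outside this set, $\rho(\hat g,g)>\delta$ has probability at most $Ce^{-cx}$ by Theorem 2. By Lemmas 2 and 3(b), the event that $\rho(\hat g,g)\le\delta$ and $d\ge k$ has probability at most $Cx^4x^{-26}$. The total is at most $C/x$. ∎

The last few pixels cannot be reliably corrected. We first show this for the prior used in [5], which is uniform on $\Pi$ rather than on $G$.

**Lemma 5.** If the rounded motion is uniform on $\Pi$, then at every resolution every decoder errs with probability at least $1/(3r^2)$.

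*Proof:* Take $\pi_g\in\Pi$. Raising both coordinates of $t$ slightly preserves $\pi_g$ and makes every $f_{j,v,m}(g)$ nonzero. We can then perturb $\theta$ so that $1,\cos\theta,\sin\theta$ are rationally independent. As $[t]_1$ varies, pixels now switch one at a time. Hence every element of $\Pi$ has a neighbour at distance one.

A graph without isolated vertices has a spanning forest of stars, each with at least two vertices. Pairing vertices within stars gives at least $|\Pi|/3$ disjoint pairs with $d(\pi,\pi')\le2$.

For such a pair, the event $\mathbf X_\pi=\mathbf X_{\pi'}$ has probability at least $r^{-2}$, since $\sum_xP_X(x)^2\ge r^{-1}$ and $\sum_xP_X(x)^3\ge r^{-2}$. On this event, the two hypotheses give $\mathbf Y$ the same conditional law. Their error probabilities therefore sum to at least $r^{-2}$. ∎

### B. The Limiting Likelihood

We return to the uniform prior on $G$ and work at the scale $\lambda=N^{-2}$, where the lattices of Sec. III-C have covolume one. We write points of $\mathbb R^3$ as $(u,s)\in\mathbb C\times\mathbb R$ and set $J(u,s)=(iu,s)$.

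**Definition 4.** Let $\Theta$ be a uniform angle. Independently, let $\Lambda$ be a covolume-one lattice in $\mathbb R^3$ drawn from the $\mathrm{SL}_3(\mathbb R)$-invariant probability measure. Given these, let $\mathcal L_1$ and $\mathcal L_2$ be independent uniform translates of $\Lambda$ and $J\Lambda$.

Each point $(u,s)\in\mathcal L_j$ with $u\in[-1,1]^2$ defines a plane

$$\left\{w=(\phi,\tau)\in\mathbb R\times\mathbb C:\ s+[\tau+i\phi e^{i\Theta}u]_j=0\right\}.$$

Mark each plane with an independent copy of $W(Y|X')/W(Y|X)$, where $(X,Y)\sim P$ and $X'\sim P_X$ is independent of $(X,Y)$. Let $Z(w)$ be the product of the marks of the planes separating $w$ from the origin. The *cells* are the connected components of the complement of the planes.

Put $\|w\|=|\phi|+|\tau|$. A plane meets the ball $\|w\|\le R$ only if $|s|\le\sqrt2R$. So the arrangement is locally finite, and $Z$ is well defined.

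We use Shah's theorem [19, Thm. 1.2] in the following form. Let $\psi:[a,b]\to\mathbb R^2$ be analytic, with image not contained in a line, and let $\theta$ be uniform on $[a,b]$. Then the lattice

$$\left\{\big(v/N,\ N^2(\langle\psi(\theta),v\rangle-m)\big):v\in\mathbb Z^2,\ m\in\mathbb Z\right\}$$

converges in law to $\Lambda$ as $N\to\infty$.

**Lemma 6.** The triple $(\theta,\mathcal L_1(N^{-2}),\mathcal L_2(N^{-2}))$ converges in law to $(\Theta,\mathcal L_1,\mathcal L_2)$.

*Proof:* Applying Shah's theorem to $\psi=e_1$ on every subinterval shows that $(\theta,\Lambda_1(N^{-2}))$ converges in law to $(\Theta,\Lambda)$. Since $[e^{i\theta}iv]_2=[e^{i\theta}v]_1$, we have $\Lambda_2(N^{-2})=J\Lambda_1(N^{-2})$. By Skorokhod's theorem, we may assume that the angles and suitable lattice bases converge almost surely.

Given $\theta$, the two shifts $(0,N^2([t]_j-\frac12))$ are independent. Express each in its basis, modulo one. A fixed nontrivial character of $\mathbb R^3/\mathbb Z^3$ corresponds to a bounded sequence of nonzero dual vectors (4). Dual vectors with $q=0$ have length at least $N$, so eventually $q\ne0$.

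The character then equals $\exp(2\pi iq([t]_j-\frac12))$, which has mean zero. By Weyl's criterion, the shifts become uniform. ∎

Write each motion as $g_w=(\theta+\phi/N^3,\ t+\tau/N^2)$, using the angle difference of least absolute value. The parameter $w$ ranges over a set $\Omega_N$ of volume $O(N^9)$, on which

$$\tfrac12\|w\|\le N^2\rho(g,g_w)\le\|w\| .$$

For a score $S$, let $Z_N(w)=\exp(S(\pi_{g_w})-S(\pi_g))$ on $\Omega_N$, and let $Z_N=0$ elsewhere.

**Lemma 7.** Almost surely $0<\int Z<\infty$. There are couplings under which $\int|Z_N-Z|\to0$ in probability, for both scores simultaneously.

*Proof:* We first fix $R$ and prove convergence on the ball $\|w\|\le R$. This ball lies in $\Omega_N$ with probability tending to one.

*Geometry.* Realize Lemma 6 with almost sure convergence, and let $K=[-1,1]^2\times[-2R,2R]$. Because the shifts are uniform, almost surely no point of $\mathcal L_1$ or $\mathcal L_2$ lies on $\partial K$ or has $s=0$. Also, no two points have the same $u$. Across the two lattices this follows from the independent shifts. Within one lattice it holds because $\Lambda$ almost surely has no nonzero vector on a given line.

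For large $N$, the points of $\mathcal L_j(N^{-2})\cap K$ thus correspond bijectively to those of $\mathcal L_j\cap K$ and converge to them. For the point $(u,s)$ indexed by $(j,v,m)$, with $v\in\mathcal V$,

$$N^2f_{j,v,m}(g_w)=s+[\tau+i\phi e^{i\theta}u]_j+O(R^2N^{-3}).\tag{7}$$

Only points in $K$ can change sign on the ball. For each $w$ off the planes, the pixels where $\pi_{g_w}\ne\pi_g$ therefore eventually correspond exactly to the planes separating $w$ from $0$.

*Marks.* These finitely many pixels are at mutual distances of order $N$. Each has one alternative reference site, adjacent to $\pi_g(v)$. The two reference values and $Y_v$ hence form independent copies of $(X,X',Y)$, which we identify with the copies defining the marks. For the ML score, $Z_N(w)=Z(w)$ eventually, and bounded convergence applies on the ball.

For the MMI score, let $n_{xy}$ and $n_x$ be the joint and marginal counts, so that

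$$S_{\rm MMI}=\sum_{x,y}n_{xy}\log n_{xy}-\sum_xn_x\log n_x+n\hat H(\mathbf Y).$$

At the true alignment, $n_{xy}/n\to P(x,y)$ in probability, and $n_{xy}=0$ whenever $P(x,y)=0$. Move a bounded number of pixels, one at a time. A move from $(x,y)$ to $(x',y)$ changes the score by

$$\log\frac{W(y|x')}{W(y|x)}+o(1)\quad\text{if }W(y|x')>0,$$

and by $-\log n+O(1)$ otherwise, in probability. So the two versions of $Z_N$ have the same limit on the ball.

*Tails.* Apply Theorems 1 and 2 with $\delta=R/(2N^2)$. Outside an event of probability $C/R+o(1)$, we have $Z_N(w)\le\exp(-c\min\{\|w\|,N^2\})$ for all $\|w\|>R$. Therefore

$$\limsup_{N\to\infty}\ \mathbb P\left[\int_{\|w\|>R}Z_N>Ce^{-cR}\right]\le\frac CR .\tag{8}$$

Local convergence transfers this bound to the integral of $Z$ over $R<\|w\|\le R'$, and we may let $R'\to\infty$. Thus $\int Z<\infty$ almost surely. The integral is positive because $Z=1$ near the origin. Letting $R$ grow slowly with $N$ gives the required couplings. ∎

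### C. Performance Analysis

Let $\mu$ be the random probability measure on $\mathbb R\times\mathbb C$ with density $Z/\int Z$.

**Theorem 5.** For every channel with $I>0$,

$$\lim_{N\to\infty}P_e^*(N)=1-\mathbb E\Big[\max_{\text{cells }\mathcal C}\mu(\mathcal C)\Big]\in(0,1).\tag{9}$$

Moreover, for every $x>0$,

$$\lim_{N\to\infty}P_e^*(N,x/N^2)=1-\mathbb E\Big[\sup_a\ \mu\{w:\|w-a\|\le x\}\Big].\tag{10}$$

*Proof:* For the ML score, $Z_N/\int Z_N$ is the posterior density in the coordinate $w$. By Lemma 7, the posterior converges to $\mu$ in total variation, in probability.

The quantity $1-P_e^*(N)$ is the expected largest posterior mass of a set $\{w:\pi_{g_w}=\pi\}$. By (7), on any fixed ball these sets converge in measure to the cells, apart from sets of vanishing total volume. By (8), the mass outside a large ball is small with high probability. Bounded convergence gives the limit in (9).

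Likewise, $1-P_e^*(N,x/N^2)$ is the expected supremum of the posterior masses of $\rho$-balls of radius $x/N^2$. We have $N^2\rho(g_w,g_a)\to\|w-a\|$ uniformly on bounded sets. The same truncation gives (10).

The limit in (9) is below one because the cell of the origin has positive mass. That cell has finite volume, since $Z=1$ on it and $\int Z<\infty$. So there is another cell, separated from the origin by finitely many planes. Each of their marks equals one with probability at least $1/r$, independently. With positive probability, therefore, two cells carry positive mass, and the limit is positive. ∎

These optimal limits can be attained without knowing the channel. Define a probability measure on $G$ by

$$\nu_N(dg')\propto\exp\big(n\hat I(\mathbf X_{\pi_{g'}};\mathbf Y)\big)\,dg' .$$

**Corollary 3.** For any sequence of loss functions with values in $[0,1]$, a decoder that minimizes the expected loss under $\nu_N$, up to $o(1)$, has risk within $o(1)$ of the channel-aware optimum. In particular, the universal decoder

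$$\hat\pi=\arg\max_{\pi\in\Pi}\ \Big[n\hat I(\mathbf X_\pi;\mathbf Y)+\log\operatorname{vol}\{g\in G:\pi_g=\pi\}\Big]$$

attains the limit (9).

*Proof:* In the coordinate $w$, the measure $\nu_N$ and the posterior are the normalizations of the two versions of $Z_N$. By Lemma 7, their total variation distance tends to zero in probability, and hence in mean. The excess risk is at most twice this mean, plus $o(1)$. ∎

## V. Conclusion

Rounded rigid motions behave differently from a well-separated group of permutations. Exact registration has an error floor for every finite-alphabet channel, although MMI misplaces only a bounded number of pixels on average. The continuous motion is typically recovered to order $N^{-2}$ pixels. The probability of a much larger error is set by rational approximation on the circle, and its order does not depend on the noise.

Several questions remain. We have determined the order of the mean squared error but not its leading constant. For the uniform prior on $\Pi$, we have proved an error floor but have not identified a limit. Finally, our results rely on i.i.d. pixels and exact rounding in the plane, and it would be useful to know how they change for correlated images, blurred pixel boundaries and three-dimensional volumes.
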